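\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vs}{\varsigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Optimal sampling of nonlinear systems with small noise]{The minimal number of samples for nonlinear feedback systems with small nondegenerate white noise}
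\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a control-affine system with white noise of size $\eps$, whose feedback is sampled at arbitrary stopping times and held in between. We ask how many samples are needed to keep it within distance $\eta$ of the system with continuous feedback and the same noise, on a fixed time interval and with prescribed probability. We assume that, along the nominal trajectory, the input matrix has full column rank, the noise in the feedback signal is nondegenerate, and the control has nonzero velocity at almost every time. For all small $\eps$ and $\eta$, the answer is
$(\eta+\eps^2)^{-1}+(\eps/\eta)^{2/3}$
up to constant factors. Throughout the range $\eps^4\ll\eta\ll\eps^2$ it is asymptotic to $\Theta/\eps^2$, with an explicit $\Theta$ that does not depend on $\eta$. In contrast, periodic, renewal and self-triggered rules need order $1/\eta$ samples when the prescribed probability exceeds $1/2$. The gain arises because noise allows the \emph{effective drift} caused by sampling to be altered, and even cancelled, through the timing of the samples alone. We also compute the exact asymptotic number of samples needed to produce any given integrable effective drift.
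\end{abstract}

\maketitle

\section{Introduction}

When a feedback law $u=\kappa(x)$ for the system $\dot x=f(x)+g(x)u$ is run on a computer, the input is refreshed at times $0=\tau_0<\tau_1<\cdots$ and kept constant in between. With small Brownian forcing, the state solves the stochastic differential equation ({\sc sde})
\begin{equation}\label{E:sde}
dX_t=\big[f(X_t)+g(X_t)\kappa(X_{\pi(t)})\big]dt+\eps\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\BR^n,
\end{equation}
where $\pi(t)=\max\{\tau_k:\tau_k\le t\}$. The purpose of the implementation is to imitate the continuously controlled system
\begin{equation}\label{E:ideal}
d\bar X_t=b(\bar X_t)\,dt+\eps\sigma(\bar X_t)\,dW_t,\qquad \bar X_0=x_0,\qquad b\triangleq f+g\kappa .
\end{equation}
The difference $X-\bar X$ is the part of the motion for which sampling is responsible. In this paper we determine how small it can be made with a given number of samples, when the $\tau_k$ may be any stopping times.

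Our starting point is the work of Dhama and Pahlajani \cite{DP1,DP2} on periodic sampling, $\tau_k=k\delta$. Let $x_t$ solve $\dot x=b(x)$. They showed that, if $\delta/\eps\to\mathsf c<\infty$, then $\eps^{-1}(X-x)$ converges to the usual linear fluctuation {\sc sde} with the additional \emph{effective drift} $-\frac{\mathsf c}{2}(gD\kappa\,b)(x_t)$. This analysis has been extended to noise with jumps \cite{D}, to estimates uniform in time \cite{DS}, and by Iyer and Kumar \cite{IK} to renewal sampling independent of the noise, where the mean age of the renewal process replaces the factor $1/2$. In these works the sampling times ignore the state. The held control then lags behind the ideal one, and $N$ samples leave an error of order $1/N$. It is natural to ask whether the effective drift is an unavoidable cost of sampling, or only a cost of sampling by a clock.

State-dependent sampling has a large literature of its own. \AA str\"om and Bernhardsson \cite{AB} found that, for a noisy integrator with impulse control, sampling at level crossings reduces the variance by a factor of three. Optimal causal sampling for estimation is studied in \cite{RMB,GK}. Fukasawa \cite{F} and Fukasawa and Ob{\l}\'oj \cite{FO} use moment inequalities for stopped processes to find the best hitting-time discretizations of stochastic integrals and {\sc sde}. Cai, Rosenbaum and Tankov \cite{CRT} derive lower bounds for tracking problems from local control problems for Brownian motion. In the high-frequency discretization results the drift of the signal is negligible over one sampling interval, and a good choice of times improves constants rather than rates. A different line of work \cite{KP,CMR} shows that integrated Brownian motion can be approximated uniformly to order $N^{-3/2}$, and no better, by splines with $N$ free knots. There the polynomial pieces are fitted with hindsight. In \eqref{E:sde} the slope of each piece of the integrated control is dictated by the state at its left endpoint, and only the timing is free.

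We prove that timing alone changes the rate. Under the nondegeneracy conditions of Assumption \ref{A:nondeg}, the least number of samples that keeps $|X-\bar X|\le\eta$ on $[0,T]$ with prescribed probability behaves as follows when $\eps$ and $\eta$ are small:
\begin{equation}\label{E:regimes}
\begin{cases}
\text{order } 1/\eta & \text{if }\eta\ge\eps^2,\\
(1+o(1))\,\Theta/\eps^{2} & \text{if }\eps^4\ll\eta\ll\eps^2,\\
\text{order } (\eps/\eta)^{2/3} & \text{if }\eta\le\eps^4.
\end{cases}
\end{equation}
Here $\Theta$ is the time integral of the squared drift-to-noise ratio of the feedback signal. The middle line is a sharp threshold. With $0.99\,\Theta/\eps^2$ samples no rule has error $o(\eps^2)$. With $1.01\,\Theta/\eps^2$ samples any accuracy $\eta\gg\eps^4$ is attainable. The last line says that a causal sample-and-hold device reaches the free-knot order $3/2$, with no logarithmic loss. These statements are Theorems \ref{T:order} and \ref{T:sharp}. Behind them is Theorem \ref{T:drift}, which gives the exact number of samples needed to produce a prescribed effective drift. At the critical sampling rate, of order $\eps^{-2}$, the attainable drifts fill a paraboloid. The drift found in \cite{DP2} is its focus, and the threshold is the rate at which the paraboloid reaches the origin.

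Section \ref{S:results} formulates the problem and states the results. Section \ref{S:reduction} reduces the sampling error to the time integral of the hold error. In Section \ref{S:analysis} the theorems are deduced from six propositions, which are then proved with the help of two lemmas. The proofs of these lemmas are in Section \ref{S:lemmas}. Section \ref{S:example} works out an example and Section \ref{S:conclusions} concludes.

\subsection*{Notation and Conventions}
We use Euclidean norms, and write $\|z\|_t\triangleq\sup_{s\le t}|z_s|$ and $\|z\|\triangleq\|z\|_T$ for a path $z$. The Jacobian of $h$ is $Dh$, and $\succeq$ is the order on symmetric matrices. The constants $c,C>0$ may change from line to line, but do not depend on the small parameters or on the sampling rule. Limits are taken along sequences of parameter values, and the rule may vary along the sequence. We write $Z=o_P(\eta)$ if $Z/\eta\to0$ in probability, and $Z=O_P(\eta)$ if $Z/\eta$ is tight. Such a statement holds \emph{on} an event $G$ if it holds for $Z1_G$.

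\section{Problem Statement and Results}\label{S:results}

\subsection{Problem Setup}
Fix $T>0$. Let $W$ be an $n$-dimensional Brownian motion with respect to a filtration $(\cF_t)$ satisfying the usual conditions. The filtration may carry additional randomness. Let $f:\BR^n\to\BR^n$, $g:\BR^n\to\BR^{n\times m}$, $\kappa:\BR^n\to\BR^m$ and $\sigma:\BR^n\to\BR^{n\times n}$.

\begin{assumption}\label{A:smooth}
The maps $f,g,\kappa,\sigma$ are $C^3$, the map $g$ is bounded, and $f,\kappa,\sigma$ grow at most linearly.
\end{assumption}

Along the nominal trajectory $\dot x_t=b(x_t)$, started at $x_0$, put
\[
g_t\triangleq g(x_t),\qquad \mu_t\triangleq\frac{d}{dt}\kappa(x_t)=(D\kappa\,b)(x_t),\qquad
\Sigma_t\triangleq(D\kappa\,\sigma)(x_t),\qquad a_t\triangleq\Sigma_t\Sigma_t^\top .
\]

\begin{assumption}\label{A:nondeg}
For every $t\in[0,T]$, the matrix $g_t$ has rank $m$ and $a_t$ is invertible. For almost every $t\in[0,T]$, we have $\mu_t\ne0$.
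\end{assumption}

Both assumptions are in force from now on. The matrix $\sigma$ itself may be singular. Set
\[
q_t\triangleq\mu_t^\top a_t^{-1}\mu_t,\qquad \Theta\triangleq\int_0^Tq_t\,dt .
\]

A \emph{rule} is a sequence of stopping times $\tau_k$ with $\tau_0=0$, strictly increasing while finite, and tending to infinity. It determines $X$ through \eqref{E:sde}, and it uses $N\triangleq\#\{k\ge0:\tau_k<T\}$ samples. A rule is \emph{prescheduled} if each $\tau_{k+1}$ is $\cF_{\tau_k}$-measurable. Periodic and self-triggered rules are prescheduled. So is renewal sampling independent of $W$, once the renewal sequence is included in $\cF_0$.

Fix $\alpha\in(0,1)$. The quantity we study is
\[
\cN(\eps,\eta)\triangleq\inf\big\{K\in\mathbb N:\ \BP(\|X-\bar X\|\le\eta,\ N\le K)\ge1-\alpha\ \text{ for some rule}\big\}.
\]
The same infimum over prescheduled rules is denoted by $\cN^{\rm pre}(\eps,\eta)$.

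\subsection{Main Results}

\begin{theorem}[Order of the number of samples]\label{T:order}
There are $C,\eps_0>0$ such that, for all $\eps,\eta\in(0,\eps_0)$,
\[
\frac1C\left[\frac1{\eta+\eps^2}+\Big(\frac\eps\eta\Big)^{2/3}\right]\le\cN(\eps,\eta)\le
C\left[\frac1{\eta+\eps^2}+\Big(\frac\eps\eta\Big)^{2/3}\right].
\]
If $\alpha<1/2$, then also $C^{-1}\le\eta\,\cN^{\rm pre}(\eps,\eta)\le C$.
\end{theorem}

To state the exact constants, think of $p_t\in\BR^m$ as the rescaled local average of the hold error $\kappa(X_t)-\kappa(X_{\pi(t)})$. It produces the effective drift $-g_tp_t$ and the response $v^p$ given by
\[
\dot v^p_t=Db(x_t)v^p_t-g_tp_t,\qquad v^p_0=0 .
\]
For $\gamma\ge0$ and a vector $p\in\BR^m$, define
\begin{equation}\label{E:Lambda}
M_\gamma(t,p)\triangleq\gamma a_t+\mu_tp^\top+p\mu_t^\top,\qquad
\Lambda_\gamma(t,p)\triangleq\sup_{w\in\BR^m}\big\{2\ip{w}{\mu_t}-w^\top M_\gamma(t,p)w\big\}.
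\end{equation}
For a function $p\in L^1\triangleq L^1([0,T];\BR^m)$, set $\cI_\gamma(p)\triangleq\int_0^T\Lambda_\gamma(t,p_t)\,dt\in[0,\infty]$. This functional is convex, because $\Lambda_\gamma(t,\cdot)$ is a supremum of affine functions.

The integrand is explicit. When $\mu_t\neq0$, write $p=\theta\mu_t+p^\perp$ with $\mu_t^\top a_t^{-1}p^\perp=0$. For $\gamma>0$, a Schur complement gives
\begin{equation}\label{E:explicit}
\frac1{\Lambda_\gamma(t,p)}=\frac\gamma{q_t}+2\theta-\frac1\gamma\,(p^\perp)^\top a_t^{-1}p^\perp
\end{equation}
if the right side is positive, and $\Lambda_\gamma(t,p)=\infty$ otherwise. For $\gamma=0$ we have $\Lambda_0(t,p)=1/(2\theta)$ if $p^\perp=0$ and $\theta>0$, and $\Lambda_0(t,p)=\infty$ otherwise. In particular $\cI_1(0)=\Theta$.

\begin{theorem}[Exact asymptotics]\label{T:sharp}
Let $\eps,\eta\to0$.
\begin{enumerate}
\item[(i)] If $\eta/\eps^2\to0$ and $\eta/\eps^4\to\infty$, then $\eps^2\cN(\eps,\eta)\to\Theta$.
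\item[(ii)] If $\eps^2/\eta\to\gamma\in[0,\infty)$, and $\mu_t\ne0$ for \emph{all} $t\in[0,T]$, then
\[
\eta\,\cN(\eps,\eta)\to F(\gamma)\triangleq\inf\{\cI_\gamma(p):p\in L^1,\ \|v^p\|\le1\}\in(0,\infty).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[The cost of an effective drift]\label{T:drift}
Let $\eps,\delta\to0$ with $\eps^2/\delta\to\gamma\in[0,\infty)$, and let $p\in L^1$.
\begin{enumerate}
\item[(i)] For any rules, any numbers $r_\delta\to0$ and any $K<\cI_\gamma(p)$,
\[
\BP\big(\|\delta^{-1}(X-\bar X)-v^p\|\le r_\delta,\ \delta N\le K\big)\to0 .
\]
\item[(ii)] If $\cI_\gamma(p)<\infty$, there are rules for which $\|\delta^{-1}(X-\bar X)-v^p\|\to0$ and $\delta N\to\cI_\gamma(p)$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
The limits in Theorem \ref{T:sharp} do not depend on $\alpha$. Hence the best probability of success passes from $0$ to $1$ as the budget crosses the stated value. Theorem \ref{T:order} also covers a fixed $\eps<\eps_0$ with $\eta\to0$. In that case the optimal order of convergence in the number of samples is $3/2$, against order $1$ for prescheduled rules when $\alpha<1/2$.
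\end{remark}

\begin{remark}
Theorem \ref{T:drift} says that $p$ is available at the local sampling rate $\lambda/\delta$ exactly when $\Lambda_\gamma(t,p)\le\lambda$, that is, when
\[
\gamma a_t+\mu_tp^\top+p\mu_t^\top\succeq\lambda^{-1}\mu_t\mu_t^\top .
\]
For $\gamma=0$, which includes $\delta\asymp\eps$, this set is the ray $\{\theta\mu_t:\theta\ge1/(2\lambda)\}$. The drift of \cite{DP2} is its endpoint, and the drifts of \cite{IK} lie on it. At such rates, therefore, watching the state does not reduce the effective drift. For $\gamma>0$ the ray opens into the solid paraboloid described by \eqref{E:explicit}, which is a longer ray if $m=1$. In the metric $a_t^{-1}$ its focus is the periodic value $\mu_t/(2\lambda)$. It contains $p=0$ precisely when $\lambda\ge q_t/\gamma$.
\end{remark}

\subsection{Applications to control}
The model describes a sensor that watches the plant continuously, while each update of the actuator has a cost. The rule attaining the threshold in Theorem \ref{T:sharp}(i) is simple. Up to truncation and local freezing of coefficients, it samples when
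\begin{equation}\label{E:trigger}
\mu_t^\top a_t^{-1}\big[\kappa(X_t)-\kappa(X_{\pi(t)})\big]\quad\text{reaches}\quad\eps^2 .
\end{equation}
This trigger is one-sided. It tolerates excursions of the signal against its drift, and these compensate for the lag on average. A small fraction of corrective samples keeps the accumulated hold error bounded. The idea of controlling the accumulated error in place of the instantaneous one is familiar from sigma-delta modulation \cite{DD}.

Our lower bounds concern emulation of the given law: the held value is exactly $\kappa(X_{\tau_k})$. Redesign of the held value, as in \cite{NG}, is a different problem. We also impose no minimum time between samples.

\section{Limiting Behavior of the Sampling Error}\label{S:reduction}

We first make the coefficients compactly supported. Multiply $f,g,\kappa,\sigma$ by a smooth cutoff equal to one within distance $3$ of the nominal trajectory. The event $\{\|\bar X-x\|\le1\}$ is the same for the original and the modified system, and its probability tends to one as $\eps\to0$. On this event, for any given stopping times, the condition $\|X-\bar X\|\le1$ is also the same for both systems, and it implies that their solutions coincide. So the probabilities in Section \ref{S:results} change by $o(1)$, uniformly over rules. The arguments below all allow for such an error, and we work with the modified coefficients from now on.

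Put
\[
E\triangleq X-\bar X,\qquad U_t\triangleq\kappa(X_t),\qquad Y_t\triangleq U_t-U_{\pi(t)},\qquad A_t\triangleq\int_0^tY_s\,ds .
\]
Then $dX=[b(X)-g(X)Y]dt+\eps\sigma(X)dW$. By It\^o's formula,
\begin{equation}\label{E:U}
dU_t=\beta_t\,dt+\eps S_t\,dW_t,\qquad S=(D\kappa\,\sigma)(X),\qquad |\beta-(D\kappa\,b)(X)|\le C(|Y|+\eps^2).
\end{equation}
The processes $Y$, $\beta$ and $S$ are bounded by a constant.

\subsection{Reduction to the accumulated hold error}
For bounded measurable $\ell:[0,T]\to\BR^m$, let $v=\cG\ell$ solve
\[
v_t=\int_0^tDb(x_s)v_s\,ds-g_t\ell_t+\int_0^t\dot g_s\ell_s\,ds .
\]
Thus $\cG(\int_0^\cdot p)=v^p$. We can write $(\cG\ell)_t=-g_t\ell_t+\int_0^tk(t,s)\ell_s\,ds$ with a continuous kernel $k$. Since $g_t$ has a bounded left inverse, Gronwall's inequality gives $C_0\ge1$ with
\begin{equation}\label{E:G}
C_0^{-1}\|\ell\|_t\le\|\cG\ell\|_t\le C_0\|\ell\|_t,\qquad t\le T .
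\end{equation}

We also need a version of $U$ whose coefficients never leave a neighborhood of their nominal values. Given $\eps$ and $\eta$, let
\[
r\triangleq(\eta+\eps^2)^{1/4},\qquad \rho\triangleq T\wedge\inf\{t:|X_t-x_t|+|Y_t|>r\}.
\]
Extend $\mu$ and $\Sigma$ past $T$ by constants. Let $\hat U=U$ on $[0,\rho]$, and let $d\hat U=\mu\,dt+\eps\Sigma\,dW$ afterwards. Then
\begin{equation}\label{E:Uhat}
d\hat U=\hat\beta\,dt+\eps\hat S\,dW,\qquad |\hat\beta-\mu|+|\hat S-\Sigma|\le Cr .
\end{equation}
Define $\hat Y$ and $\hat A$ from $\hat U$ in the same way that $Y$ and $A$ are defined from $U$.

\begin{proposition}\label{P:reduction}
Let $\eps,\eta\to0$ and fix $K>0$. For any rules:
\begin{enumerate}
\item[(a)] $\|E-\cG A\|=o_P(\eta)$ on $\{\|A\|\le K\eta\}$;
\item[(b)] $\BP(\|E\|\le\eta,\ \|A\|>2C_0\eta)\to0$ and $\BP(\|A\|\le\eta,\ \|E\|>2C_0\eta)\to0$;
\item[(c)] $\BP(\rho<T,\ \min(\|A\|,\|\hat A\|)\le K\eta)\to0$.
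\end{enumerate}
\end{proposition}

The proof uses the following lemma, in which
\begin{equation}\label{E:vs}
\vs\triangleq T\wedge\inf\{t:|A_t|>K\eta\},\qquad
Q_t\triangleq\sum_{k\ge0}|U_{\tau_{k+1}\wedge t}-U_{\tau_k\wedge t}|^2\ \ge|Y_t|^2 .
\end{equation}

\begin{lemma}\label{L:stopped}
In the setting of Proposition \ref{P:reduction}:
\begin{enumerate}
\item[(a)] $\BE\|Q\|_\vs+\BE\|X-x\|_\vs^2\le C(\eta+\eps^2)$ and $\BE\|E\|_\vs^2\le C\eta^2$;
\item[(b)] $\sup_{t\le\vs}(t-\pi(t))=o_P(1)$;
\item[(c)] $\|\int_0^\cdot[\phi(s,X_s)-\phi(s,x_s)]Y_s\,ds\|_\vs=o_P(\eta)$ for every compactly supported matrix-valued $\phi\in C^{1,2}([0,T]\times\BR^n)$;
\item[(d)] $\|E-\cG A\|_\vs=o_P(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:reduction}]
Since $\vs=T$ on $\{\|A\|\le K\eta\}$, part (a) follows from Lemma \ref{L:stopped}(d). Together with \eqref{E:G}, it gives the second limit in (b).

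For the first limit take $K=2C_0$. On the event in question $\|A\|_\vs=2C_0\eta$. Hence $\|\cG A\|_\vs\ge2\eta$ and $\|E-\cG A\|_\vs\ge\eta$, which has vanishing probability.

On the event in (c) we have $\rho\le\vs$, because $A=\hat A$ on $[0,\rho]$. By right-continuity, $\|X-x\|_\vs+\|Y\|_\vs\ge r$ there. By Lemma \ref{L:stopped}(a), the left side is $O_P(r^2)$.
\end{proof}

\subsection{Proof of the supporting Lemma}
\begin{proof}[Proof of Lemma \ref{L:stopped}]
For a matrix-valued It\^o process $Z$, integration by parts gives
\begin{equation}\label{E:ibp}
\int_0^tZ_sY_s\,ds=Z_tA_t-\int_0^t(dZ_s)A_s .
\end{equation}
If $Z$ and its drift and diffusion coefficients are bounded, then the supremum of \eqref{E:ibp} over $[0,\vs]$ has $L^2$ norm at most $C\eta$. This applies to $Z=g(X)$ and to $Z=(D\kappa\,b)(X)^\top$.

(a) We have
\begin{equation}\label{E:error}
E_t=\int_0^t[b(X)-b(\bar X)]\,ds-\int_0^tg(X)Y\,ds+\eps\int_0^t[\sigma(X)-\sigma(\bar X)]\,dW .
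\end{equation}
The inequalities of Doob and Gronwall give $\BE\|E\|_\vs^2\le C\eta^2$. In the same way $\BE\|\bar X-x\|^2\le C\eps^2$. Next, apply It\^o's formula on each sampling interval and add:
\[
Q_t=2\int_0^t\ip{Y}{\beta}\,ds+\eps^2\int_0^t\operatorname{tr}(SS^\top)\,ds+2\eps\int_0^tY^\top S\,dW .
\]
By \eqref{E:U}, $\ip{Y}{\beta}=\ip{Y}{(D\kappa\,b)(X)}+O(Q+\eps^2)$. By the Burkholder--Davis--Gundy inequality, the expected supremum of the last term up to time $t\wedge\vs$ is at most
\[
C\eps\,\BE\Big(\int_0^{t\wedge\vs}Q\,ds\Big)^{1/2}\le C\eps^2+C\,\BE\int_0^{t\wedge\vs}Q\,ds .
\]
Therefore $\BE\|Q\|_{t\wedge\vs}\le C(\eta+\eps^2)+C\int_0^t\BE\|Q\|_{s\wedge\vs}\,ds$, and Gronwall's inequality applies.

(b) For $t\le\vs$, the oscillation of $\kappa(x_\cdot)$ on $[\pi(t),t]$ is at most $2\|Y\|_\vs+C\|X-x\|_\vs=o_P(1)$. By Assumption \ref{A:nondeg}, $\kappa(x_\cdot)$ is not constant on any interval. By compactness, its oscillation over intervals of any fixed length is bounded away from zero.

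(c) Use \eqref{E:ibp} with $Z_s=\phi(s,X_s)-\phi(s,x_s)$. By (a), both $Z$ and its drift are $o_P(1)$ uniformly on $[0,\vs]$. Its diffusion coefficient is $O(\eps)$.

(d) In \eqref{E:error}, replace the first integrand by $Db(x)E$, replace $g(X)$ by $g(x)$, and drop the stochastic integral. By (a) and (c), each change is $o_P(\eta)$ uniformly on $[0,\vs]$. The resulting equation is the one solved by $\cG A$, so Gronwall's inequality finishes the proof.
\end{proof}

\section{Analysis of the Number of Samples}\label{S:analysis}

We state three propositions giving lower bounds and three giving constructions, and deduce the theorems from them. The propositions are proved in Sections \ref{SS:lower} and \ref{SS:upper}. Throughout, $\eps$, $\eta$ and $\delta$ tend to zero.

\subsection{Proofs of Theorems \ref{T:order}, \ref{T:sharp} and \ref{T:drift}}
For bounded measurable $\ell$ and $\psi,w\in C^1([0,T];\BR^m)$, put
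\[
\dot\ell(\psi)\triangleq\ip{\psi_T}{\ell_T}-\int_0^T\ip{\dot\psi}{\ell}\,dt,\qquad
\Psi_w(\ell)\triangleq\int_0^T\big[2\ip{w}{\mu}-\gamma w^\top aw\big]dt-2\dot\ell\big(\ip{w}{\mu}w\big).
\]

\begin{proposition}\label{P:test}
Let $\eps^2/\delta\to\gamma<\infty$, and fix $K>0$ and $w\in C^1$. For any rules, $\delta N\ge\Psi_w(A/\delta)-o_P(1)$ on $\{\|A\|\le K\delta\}$.
\end{proposition}

\begin{proposition}\label{P:spline}
There is $c>0$ such that, if $\eta/\eps^4\to0$, then $\BP(\|A\|\le\eta,\ N\le c(\eps/\eta)^{2/3})\to0$ for any rules.
\end{proposition}

\begin{proposition}\label{P:pre}
For any prescheduled rules and any positive integers $K_\eta$,
\[
\BP(\|A\|\le\eta,\ N\le K_\eta)\le\tfrac12+C\eta K_\eta+o(1).
\]
For the periodic rule $\tau_k=k\delta$, we have $\BE\|A\|^2\le C\delta^2$.
\end{proposition}

\begin{proposition}\label{P:deep}
If $\eta\le\eps^4$, there are rules with $\BP(\|A\|\le\eta)\to1$ and $\BE N\le C(\eps/\eta)^{2/3}$.
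\end{proposition}

\begin{proposition}\label{P:target}
Let $\eps^2/\delta\to\gamma<\infty$, let $p\in L^1$ with $\cI_\gamma(p)<\infty$, and let $\zeta>0$. There are rules with
\[
\Big\|A/\delta-\int_0^\cdot p\Big\|\le\zeta+o_P(1),\qquad \delta N\le\cI_\gamma(p)+\zeta+o_P(1).
\]
\end{proposition}

\begin{proposition}\label{P:plateau}
Let $\eta/\eps^4\to\infty$ and $\zeta_0>0$. There are rules with $\BP(\|A\|\le\eta)\to1$ and $\limsup\BP(\eps^2N>\Theta+\zeta_0)\le\zeta_0$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T:order}]
It suffices to exclude sequences $\eps,\eta\to0$ along which the ratio of $\cN$, or $\cN^{\rm pre}$, to its claimed order tends to $0$ or to $\infty$. We may pass to subsequences. By Proposition \ref{P:reduction}(b), bounds on $\|E\|$ and on $\|A\|$ can be exchanged at the cost of a factor $2C_0$ and of probability $o(1)$.

For the upper bounds, Proposition \ref{P:pre} and Chebyshev's inequality show that a period $c\eta$, with $c$ small, succeeds with probability at least $1-\alpha/2-o(1)$. Hence $\cN\le\cN^{\rm pre}\le C/\eta$. For $\eta\le\eps^4$, Proposition \ref{P:deep} and Markov's inequality give $\cN\le C(\eps/\eta)^{2/3}$. For $\eta\ge\eps^4$, monotonicity then gives $\cN(\eps,\eta)\le\cN(\eps,\eps^4)\le C\eps^{-2}$. These three bounds imply the stated one.

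For the lower bounds take $\delta=\eta+\eps^2$, and a subsequence along which $\eps^2/\delta$ converges. If $\|\ell\|\le2C_0$, then $\Psi_{\theta\mu}(\ell)\ge2\theta\int_0^T|\mu|^2dt-C\theta^2$. This is a positive constant for a small fixed $\theta>0$. Proposition \ref{P:test} therefore gives $\cN\ge c/(\eta+\eps^2)$. This suffices if $\eta/\eps^4$ is bounded below. If $\eta/\eps^4\to0$, use Proposition \ref{P:spline}. Finally, when $\alpha<1/2$, Proposition \ref{P:pre} gives $\cN^{\rm pre}\ge c/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:drift}]
Let $\ell=\int_0^\cdot p$. Then $\Psi_w(\ell)=\int_0^T[2\ip{w}{\mu}-w^\top M_\gamma(t,p_t)w]\,dt$. We claim that
\begin{equation}\label{E:dual}
\sup_{w\in C^1}\Psi_w(\ell)=\cI_\gamma(p).
\end{equation}
The inequality $\le$ is clear. By dominated convergence, the supremum is unchanged if $w$ ranges over bounded Borel functions. Enumerate $\mathbb Q^m$, starting with $0$, and let $w_t$ maximize the integrand among the first $j$ vectors. Monotone convergence as $j\to\infty$ gives \eqref{E:dual}.

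On the event in (i), Proposition \ref{P:reduction}(a),(b) and \eqref{E:G} give $\|A/\delta-\ell\|=o_P(1)$. Choose $w\in C^1$ with $\Psi_w(\ell)>K$. Since $\Psi_w$ is continuous in the uniform norm, Proposition \ref{P:test} proves (i).

For (ii), use Proposition \ref{P:target} with $\zeta\to0$ sufficiently slowly. This gives $\|A/\delta-\ell\|=o_P(1)$ and $\delta N\le\cI_\gamma(p)+o_P(1)$. Proposition \ref{P:reduction}(a) yields $\|E/\delta-v^p\|=o_P(1)$, and (i) supplies the matching lower bound on $\delta N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:sharp}]
(i) The lower bound is Theorem \ref{T:drift}(i) with $\delta=\eps^2$, $p=0$ and $r_\delta=\eta/\eps^2$. The upper bound follows from Proposition \ref{P:plateau}, applied with $\eta/(2C_0)$ and arbitrarily small $\zeta_0$, and Proposition \ref{P:reduction}(b).

(ii) Let $p^0=\theta\mu$, with $\theta>0$ so small that $\|v^{p^0}\|\le1/2$. Then $\cI_\gamma(p^0)\le T/(2\theta)$, so $F(\gamma)<\infty$. Taking convex combinations with $p^0$ shows that
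\begin{equation}\label{E:cont}
\inf\{\cI_\gamma(p):\|v^p\|\le R\}\to F(\gamma)\qquad\text{as }R\to1 .
\end{equation}
Hence Theorem \ref{T:drift}(ii), with $\delta=\eta$ and $\|v^p\|<1$, gives $\limsup\eta\cN\le F(\gamma)$. By Theorem \ref{T:order}, it follows that $F(\gamma)>0$.

Conversely, suppose that $\BP(\|E\|\le\eta,\ \eta N\le K)$ stays bounded away from zero along a subsequence. We show that $F(\gamma)\le K$.

By Propositions \ref{P:reduction} and \ref{P:test}, we can pick one outcome for each $\eta$ so that the functions $\ell^\eta=A/\eta$ satisfy
\[
\|\ell^\eta\|\le2C_0,\qquad \limsup\|\cG\ell^\eta\|\le1,\qquad \limsup\Psi_w(\ell^\eta)\le K
\]
for all $w$ in a countable dense subset of $C^1$. Take a weak-$*$ limit point $\ell$ in $L^\infty$ of Lebesgue measure plus a unit mass at $T$. Then $|\cG\ell|\le1$ almost everywhere and at $T$, and $\Psi_w(\ell)\le K$ for all $w\in C^1$.

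We next identify the structure of $\ell$. Take $w=s\sqrt\varphi\,e$, with $e\in\BR^m$ and a positive $\varphi\in C^1$, and let $s\to\infty$. We obtain
\[
\gamma\int_0^T\varphi\,e^\top ae\,dt+2\dot\ell(\varphi\ip{e}{\mu}e)\ge0 .
\]
Thus $\gamma a\,dt+\mu\dot\ell^\top+\dot\ell\mu^\top$ is a positive semidefinite matrix measure on $[0,T]$. As $\mu$ never vanishes, the map $z\mapsto\mu_tz^\top+z\mu_t^\top$ has a left inverse which is $C^1$ in $t$. So $\dot\ell$ is a finite measure, and $\ell_t=\dot\ell([0,t])$ almost everywhere and at $T$. Moreover, $\mu_tz^\top+z\mu_t^\top\succeq0$ only if $z$ is a nonnegative multiple of $\mu_t$. Applying this to the singular part gives
\[
\dot\ell=p\,dt+\mu\,d\nu,\qquad p\in L^1,\quad \nu\ge0\text{ singular}.
\]
The bound $\Psi_w(\ell)\le K$ now extends to bounded Borel $w$. Using functions $w$ that vanish on a null set carrying $\nu$, we get $\cI_\gamma(p)\le K$ as in \eqref{E:dual}.

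It remains to remove $\nu$. Let $\Phi(t,s)$ be the fundamental matrix of $\dot v=Db(x_t)v$. The right-continuous version of $\cG\ell$ is
\[
v_t=-\int_{[0,t]}\Phi(t,s)g_s\,(p_s\,ds+\mu_s\,d\nu_s),
\]
and $\|v\|\le1$. Split $[0,T]$ into $j$ equal cells $[0,t_1],(t_1,t_2],\dots$. Spread the mass of $\nu$ in each cell uniformly over that cell, and call the resulting density $\theta^j\ge0$. Put $p^j=p+\theta^j\mu$. This only increases $M_\gamma$, so $\cI_\gamma(p^j)\le K$. By uniform continuity of $\Phi(t,s)g_s\mu_s$, the path $v^{p^j}$ is within $o(1)$, uniformly as $j\to\infty$, of the piecewise linear interpolant of $0,v_{t_1},\dots,v_{t_j}$. Hence $\limsup\|v^{p^j}\|\le1$, and \eqref{E:cont} gives $F(\gamma)\le K$.
\end{proof}

\subsection{Proofs of Propositions \ref{P:test} through \ref{P:pre}}\label{SS:lower}

The first proof uses a quadratic test function, in the spirit of the lower bounds in \cite{F,CRT}. Here drift and noise have the same size over a sampling interval, and both must be kept.

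\begin{proof}[Proof of Proposition \ref{P:test}]
Use \eqref{E:vs} and Lemma \ref{L:stopped} with $\eta=\delta$, so that $\|Q\|_\vs=O_P(\delta)$. We first show that
\begin{equation}\label{E:Y2}
\int_0^\vs|Y|^2dt=o_P(\delta).
\end{equation}
Let $h=\delta^{3/4}$. By the exponential martingale inequality and $\eps^2\le C\delta$, the oscillation of $\eps\int S\,dW$ on a given interval $[jh,(j+1)h]$ exceeds $h\delta^{1/16}$ with probability at most $C\exp(-c\delta^{-1/8})$. A union bound and $\|\beta-\mu\|_\vs=o_P(1)$ then give
\begin{equation}\label{E:modulus}
\Big|U_t-U_s-\int_s^t\mu\Big|\le o_P(1)\,(t-s+h)\qquad\text{uniformly in }s\le t\le\vs .
\end{equation}

Call an interval $[\tau_k\wedge\vs,\tau_{k+1}\wedge\vs]$ \emph{long} if its length $\Delta$ exceeds $h$. Fix $\theta>0$. By \eqref{E:modulus}, Lemma \ref{L:stopped}(b) and the continuity of $\mu$, the following holds with probability tending to one: over every long interval that meets $\{|\mu|\ge\theta\}$, the increment of $U$ has norm at least $\theta\Delta/2$. Such intervals then have total length at most
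\[
h^{-1}\sum\Delta^2\le\frac{4Q_\vs}{\theta^2h}=o_P(1).
\]
The other long intervals lie in $\{|\mu|<\theta\}$, whose measure tends to zero with $\theta$. So the long intervals have total length $o_P(1)$. On them $|Y|^2\le\|Q\|_\vs=O_P(\delta)$. Elsewhere $|Y|^2=O_P(h^2)$ uniformly, by \eqref{E:modulus}. This proves \eqref{E:Y2}.

Now let $Z_t=\ip{w_t}{Y_t}$. The function $2z-z^2/\delta$ vanishes at zero and never exceeds $\delta$. Apply It\^o's formula to it on each of the $N$ sampling intervals, and add:
\[
\delta N\ge\int_0^T2\Big(1-\frac Z\delta\Big)\Big[\ip{\dot w}{Y}dt+\ip{w}{\beta}dt+\eps w^\top S\,dW\Big]
-\frac{\eps^2}\delta\int_0^T|S^\top w|^2dt .
\]
We estimate the integrals up to $\vs$, which equals $T$ on the event of interest.

By \eqref{E:Y2}, the term containing $\dot w$ is $o_P(1)$. The stochastic integral has quadratic variation at most $C\eps^2+C\eps^2\delta^{-2}\int_0^\vs|Y|^2dt=o_P(1)$, so it is also $o_P(1)$. In the terms without $Z$, we may replace $\beta,S,\eps^2/\delta$ by $\mu,\Sigma,\gamma$ with error $o_P(1)$.

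The remaining term is $-2\delta^{-1}\int Z\ip{w}{\beta}dt$. By \eqref{E:U} and \eqref{E:Y2}, we may replace $\beta$ in it by $(D\kappa\,b)(X)$. By Lemma \ref{L:stopped}(c), we may then replace $(D\kappa\,b)(X)$ by $\mu$. Both errors are $o_P(1)$, and the terms that are left add up to $\Psi_w(A/\delta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:spline}]
This adapts the lower bound for free-knot splines \cite{KP,CMR}. Let $h=(\eta/\eps)^{2/3}$, so that $\eps^2h^3=\eta^2$ and $h^2=o(\eta)$. Consider the $J=\lfloor T/(2h)\rfloor$ blocks $[2jh,(2j+2)h]$, and the tent functions $\varphi_j(t)=(h-|t-(2j+1)h|)^+$. If the interior of block $j$ contains no sample, then
\[
\int\varphi_j\,dU=A_{(2j+2)h}-2A_{(2j+1)h}+A_{2jh},
\]
which has norm at most $4\|A\|$.

Fix a unit vector $e$, and take $K=1$ in \eqref{E:vs}. On $\{\vs=T\}$ we have $\int\varphi_j\ip{e}{dU}=G_j+R_j$, where
\[
G_j=\eps\int\varphi_je^\top\Sigma\,dW,\qquad
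R_j=\int\varphi_j\ip{e}{\beta}\,dt+\eps\int_0^\vs\varphi_je^\top(S-\Sigma)\,dW .
\]
The $G_j$ are independent centered Gaussian variables, with variances at least a constant times $\eta^2$. So, with probability tending to one, at least $cJ$ of them satisfy $|G_j|>5\eta$. By Lemma \ref{L:stopped}(a), $\max_j\BE R_j^2=o(\eta^2)$. So only $o_P(J)$ blocks have $|R_j|>\eta$. On $\{\|A\|\le\eta\}$, every block with $|G_j|>5\eta$ and $|R_j|\le\eta$ contains a sample.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:pre}]
Let $\pi^+(t)$ be the first sampling time strictly after $t$. For a prescheduled rule it is $\cF_t$-measurable. For the periodic rule, integration by parts gives
\begin{equation}\label{E:forward}
A_t=\int_0^t(\pi^+(s)-s)\,dU_s-(\pi^+(t)-t)Y_t,
\end{equation}
and the second assertion follows from Doob's inequality.

For the first assertion, choose $0<t_0<t_1<T$ and a unit vector $e$ with $\ip{e}{\mu}\ge2c$ on $[t_0,t_1]$. Replace $\pi^+$ by $\pi^+\wedge t_1$, let $\tau^*=\pi^+(t_0)$, and define
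\[
H_t=\int_{\tau^*}^t(\pi^+(s)-s)\ip{e}{d\hat U_s},\qquad \tau^*\le t\le t_1 .
\]
By \eqref{E:Uhat}, $\ip{e}{\hat\beta}\ge c$ on $[t_0,t_1]$ eventually. So the drift part $\Gamma$ of $H$ is nondecreasing, and the Cauchy--Schwarz inequality gives $\Gamma_{t_1}\ge c(t_1-\tau^*)^2/(2N)$.

Let
\[
G=\{\|A\|\le\eta,\ N\le K_\eta,\ \rho=T,\ \tau^*\le(t_0+t_1)/2\}.
\]
By Proposition \ref{P:reduction}(c) and Lemma \ref{L:stopped}(b), the last two conditions remove only probability $o(1)$. On $G$, as in \eqref{E:forward}, we have $H_t=\ip{e}{A_t-A_{\tau^*}}\le2\eta$ at sampling times and at $t_1$. Let $\vartheta$ be the first time that $H=3\eta$, capped at $t_1$. Then $\BE\Gamma_\vartheta=\BE H_\vartheta\le3\eta$. Markov's inequality gives $\BP(G,\ \vartheta=t_1)\le C\eta K_\eta$.

On $G\cap\{\vartheta<t_1\}$, the martingale part of $H$ must decrease between $\vartheta$ and $\pi^+(\vartheta)$. Given $\cF_\vartheta$, this increment is the centered Gaussian variable
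\[
\eps\int_\vartheta^{\pi^+(\vartheta)}(\pi^+(\vartheta)-s)\,e^\top\Sigma_s\,dW_s
\]
plus an error. By \eqref{E:Uhat}, the conditional second moment of the error is at most $Cr^2$ times the variance of the Gaussian variable. Hence $\BP(G,\ \vartheta<t_1)\le1/2+o(1)$.
\end{proof}

\subsection{Proofs of Propositions \ref{P:deep} through \ref{P:plateau}}\label{SS:upper}

The rules are built one step at a time. Given $\tau_k<T$, we hold the control, and let $\tau_{k+1}$ be a truncated exit time of $\hat U-\hat U_{\tau_k}$. We stop at the first $\tau_k\ge T$. In each construction we show that $\BE N<\infty$, so the times do not accumulate. It is enough to prove the required bounds for $\hat A$, since Proposition \ref{P:reduction}(c) then shows that $A=\hat A$ on $[0,T]$ with probability tending to one.

We write $\BE_k$ for conditional expectation given $\cF_{\tau_k}$, and $\Delta$ for an increment over $[\tau_k,\tau_{k+1}]$. There are two kinds of steps, supplied by the next two lemmas. The first lemma says that exit from an off-center ball pushes the accumulated error in a chosen direction.

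\begin{lemma}\label{L:steer}
Let $c_0\in(0,1)$. There are $\varkappa\in(0,1)$, $L_0\ge1$ and $c_1>0$, depending only on $c_0$ and $m$, with the following property. Let $dy=\beta\,ds+S\,dB$ be any It\^o process in $\BR^m$ with $y_0=0$, $|\beta|\le\varkappa$ and $c_0I\preceq SS^\top\preceq c_0^{-1}I$. Let $e$ be a unit vector, and put
\[
\xi=L_0\wedge\inf\{s:|y_s-(1-\varkappa)e|\ge1\}.
\]
Then $|y|\le2$ on $[0,\xi]$ and $\BE\int_0^\xi\ip{e}{y_s}\,ds\ge c_1$. In particular $\BE\xi\ge c_1/2$. The same holds conditionally on the initial $\sigma$-field.
\end{lemma}

\begin{lemma}\label{L:regular}
Let $\eps^2/\delta\to\gamma<\infty$, let $p\in L^1$ with $\cI_\gamma(p)<\infty$, and let $\zeta>0$. There are a constant $L$ and step functions $\tilde\lambda\ge0$, $\chi\ge0$ and $\tilde p$ on $[0,T]$, with $\tilde p=0$ if $p=0$, such that
\[
\int_0^T\tilde\lambda\,dt\le\cI_\gamma(p)+\zeta,\qquad\int_0^T(\chi+|\tilde p-p|)\,dt\le\zeta,
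\]
and the following holds far enough along the sequence of parameters. From any sampling time $\tau_k<T$ one can make a \emph{regular step}, with $\Delta\tau\le L\delta$, with $|\hat Y|\le L\delta$ throughout the step, and with
\begin{equation}\label{E:regular}
\tilde\lambda(\tau_k)\,\BE_k\Delta\tau\ge\delta,\qquad
\big|\BE_k[\Delta\hat A/\delta-\tilde p(\tau_k)\Delta\tau]\big|\le\chi(\tau_k)\,\BE_k\Delta\tau .
\end{equation}
\end{lemma}

\subsubsection*{Counting regular steps}
Suppose that some of the steps of a construction are regular. Let $\sum'$ run over those that start before $T$, and let $N'$ be their number. The steps are disjoint and have length at most $L\delta$. Hence
\[
\sum\nolimits'\varphi(\tau_k)\Delta\tau\le\int_0^T\varphi\,dt+O(\delta)
\]
for every fixed step function $\varphi\ge0$. Taking $\varphi=\tilde\lambda$ and using \eqref{E:regular}, we get $\BE N'=O(1/\delta)$. Consequently a martingale that moves only at these steps, with increments $O(\delta)$, has expected squared supremum $O(\delta)$. Apply this to $\sum'\varphi(\tau_k)(\Delta\tau-\BE_k\Delta\tau)$ with $\varphi=\tilde\lambda$ and $\varphi=\chi$. We obtain
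\begin{equation}\label{E:count}
\delta N'\le\cI_\gamma(p)+\zeta+R_1,\qquad
\sum\nolimits'\chi(\tau_k)\,\BE_k\Delta\tau\le\int_0^T\chi\,dt+R_2,\qquad \BE R_i^2\to0 .
\end{equation}

\subsubsection*{Steering steps}
Given an $\cF_{\tau_k}$-measurable $\omega>0$, consider the rescaled process
\[
y_s=(\omega\eps^2)^{-1/3}\big(\hat U_{\tau_k+s(\omega/\eps)^{2/3}}-\hat U_{\tau_k}\big).
\]
Its diffusion coefficient is $\hat S$, which is bounded and uniformly elliptic by \eqref{E:Uhat} once $r$ is small. Its drift is at most $C(\omega/\eps^4)^{1/3}$. So there is $\omega_0>0$ such that Lemma \ref{L:steer} applies whenever $\omega\le\omega_0\eps^4$. Take $e=-\hat A_{\tau_k}/|\hat A_{\tau_k}|$, or a fixed unit vector if $\hat A_{\tau_k}=0$. During the resulting step $\hat A$ moves by at most $2L_0\omega$, and
\begin{equation}\label{E:steer}
\BE_k\ip{e}{\Delta\hat A}\ge c_1\omega,\qquad
\Delta\tau\le L_0(\omega/\eps)^{2/3},\qquad
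\BE_k\Delta\tau\ge\tfrac{c_1}2(\omega/\eps)^{2/3}.
\end{equation}

We let $\omega$ shrink as $\hat A$ approaches the sphere of radius $\eta$. Fix a unit $u\le\eps^4$ with $H\triangleq\eta/u\ge2$, and write $z=\hat A/u$. On the ball $|z|<H$ define
\[
d(z)=\min(1,H-|z|),\qquad
V(z)=\int_0^{|z|}\frac{\min(2s/H,1)}{\min(1,H-s)}\,ds\ \ge0 .
\]
The function $V$ is radial and has a locally Lipschitz gradient. Direct differentiation gives $|D^2V|\le d^{-2}$ on the whole ball, and $|D^2V|\le2/H$ for $|z|\le H-1$. Also $|\nabla V|\le1$ for $|z|\le H/2$, and $|\nabla V|=1/d$ for $|z|\ge H/2$.

A \emph{steering step} is the step above with
\[
\omega=\theta\,d(z_{\tau_k})\,u,\qquad
\theta\triangleq\min\Big(\omega_0,\frac1{4L_0},\frac{c_1}{16L_0^2}\Big).
\]
During it $z$ moves by at most $2L_0\theta d\le d/2$, where $d=d(z_{\tau_k})$. Thus $z$ stays in the open ball, and $|D^2V|\le4/d^2$ on the segment between its initial and final values. Taylor's formula and \eqref{E:steer} give $\BE_k\Delta V\le-c_1\theta d\,|\nabla V|+8L_0^2\theta^2$. With $c_2\triangleq c_1\theta/2$, we conclude that
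\begin{equation}\label{E:lyap}
\BE_k\Delta V\le
\begin{cases}-c_2&\text{if }|z_{\tau_k}|\ge H/2,\\ \phantom{-}c_2&\text{otherwise.}\end{cases}
\end{equation}

\begin{proof}[Proof of Proposition \ref{P:deep}]
Take $u=\eta/2$, so that $H=2$, and use only steering steps. Then $|\hat A|<\eta$ throughout. Let $N^{\rm in}$ count the steps started before $T$ with $|z|<1$, and let $N^{\rm out}$ count the other steps started before $T$.

Steps of the first kind have $d=1$. By \eqref{E:steer}, each has conditional mean duration at least $c(\eta/\eps)^{2/3}$. Their total duration is at most $T+1$ for small $\eps$. Hence $\BE N^{\rm in}\le C(\eps/\eta)^{2/3}$.

Now sum \eqref{E:lyap} over the steps with $\tau_k<T$ and $k<k_0$, take expectations, and let $k_0\to\infty$. Since $V\ge0=V(0)$, we get $\BE N^{\rm out}\le\BE N^{\rm in}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:target}]
Define $\hat U$ with $\eta=\delta$, and use only regular steps. The bound on $N$ is in \eqref{E:count}. At sampling times, $\hat A/\delta$ is the sum of three terms:
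\[
\sum\tilde p(\tau_k)\Delta\tau,\qquad
\sum\BE_k[\Delta\hat A/\delta-\tilde p(\tau_k)\Delta\tau],
\]
and a martingale with increments $O(\delta)$. The first is $\int_0^\cdot\tilde p+O(\delta)$. The second has norm at most $\int_0^T\chi\,dt+o_P(1)$, by \eqref{E:regular} and \eqref{E:count}. The third is uniformly $o_P(1)$. Within a step, $\hat A/\delta$ moves by at most $L^2\delta$. Therefore $\|\hat A/\delta-\int_0^\cdot p\|\le\zeta+o_P(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:plateau}]
Apply Lemma \ref{L:regular} with $\delta=\eps^2$, $\gamma=1$, $p=0$ and a small $\zeta>0$. Take $u=\eps^4$, so that $H\to\infty$. Make a regular step when $|z_{\tau_k}|<H/2$, and a steering step otherwise. Let $N''$ count the steering steps started before $T$.

During a regular step $z$ moves by at most $L^2$. For large $H$ it therefore stays in $\{|z|\le H-1\}$. So $|\hat A|<\eta$ throughout the construction. For a regular step, Taylor's formula and \eqref{E:regular} give
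\[
\BE_k\Delta V\le|\BE_k\Delta z|+L^4/H\le\delta^{-1}\chi(\tau_k)\,\BE_k\Delta\tau+L^4/H .
\]
Sum this inequality and \eqref{E:lyap} as in the proof of Proposition \ref{P:deep}, and use \eqref{E:count}:
\[
c_2\,\delta\,\BE N''\le\zeta+o(1)+L^4H^{-1}\delta\,\BE N'=\zeta+o(1).
\]
Hence $\BP(\delta N''>\sqrt\zeta)\le\sqrt\zeta/c_2+o(1)$. By \eqref{E:count}, also $\delta N'\le\Theta+\zeta+o_P(1)$. Since $N=N'+N''$ and $c_2$ does not depend on $\zeta$, it remains to take $\zeta$ small.
\end{proof}

\section{Proofs of Lemmas \ref{L:steer} and \ref{L:regular}}\label{S:lemmas}

\begin{proof}[Proof of Lemma \ref{L:steer}]
In this proof $c$ and $C$ depend only on $c_0$ and $m$, and $\varkappa$ is small. All expectations may be read conditionally on the initial $\sigma$-field.

Let $\xi'$ be the exit time without the cap $L_0$. Up to time $\xi'$, the process $|y-(1-\varkappa)e|^2$ has drift between $c$ and $C$. It starts at $(1-\varkappa)^2$ and is stopped at $1$. Optional stopping gives
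\begin{equation}\label{E:exit}
c\varkappa\le\BE\xi'\le C\varkappa,\qquad
\BE(\xi'-L_0)^+\le C\,\BP(\xi'>L_0)\le C\varkappa/L_0 .
\end{equation}
The process $Z=\ip{e}{y}+\varkappa$ starts at $\varkappa$ and stays in $[0,2]$ up to time $\xi'$. By It\^o's formula,
\[
\BE Z_{\xi'}\le C\varkappa,\qquad
\BE Z_{\xi'}^2\ge(c_0-4\varkappa)\BE\xi'\ge c\varkappa,\qquad
\BE Z_{\xi'}^3\le\varkappa^3+C\,\BE\int_0^{\xi'}Z\,ds .
\]
The Cauchy--Schwarz inequality gives $\BE Z_{\xi'}^3\ge(\BE Z_{\xi'}^2)^2/\BE Z_{\xi'}\ge c\varkappa$. Combining these bounds with \eqref{E:exit}, we find
\[
\BE\int_0^\xi\ip{e}{y}\,ds\ \ge\ \BE\int_0^{\xi'}Z\,ds-\varkappa\,\BE\xi'-2\,\BE(\xi'-L_0)^+
\ \ge\ c\varkappa-C\varkappa^2-C\varkappa/L_0 .
\]
Fix $\varkappa$ small and $L_0$ large so that the right side is positive.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:regular}]
\emph{Step 1: constant coefficients.} Fix $t$ with $\mu_t\ne0$ and $\lambda_t\triangleq\Lambda_\gamma(t,p_t)<\infty$, and drop the subscript $t$. The quadratic function in \eqref{E:Lambda} is bounded above, so it has a maximizer $w$. This satisfies $M_\gamma(t,p)w=\mu$ and $\ip{w}{\mu}=\lambda$, and $\lambda>0$ because $\mu\neq0$. In other words,
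\begin{equation}\label{E:linear}
(\lambda I+\mu w^\top)\,p=\mu-\gamma aw .
\end{equation}

Let $y^0_s=\mu s+\sqrt\gamma\,\Sigma B_s$, where $B$ is a Brownian motion. Let $\xi$ be the hitting time of the hyperplane $\{\ip{w}{y}=1\}$. The process $\ip{w}{y^0}$ has drift $\lambda>0$. So $\xi$ has moments of all orders, $\BE\xi=1/\lambda$, and $\BE y^0_\xi=\mu/\lambda$. Put $p'=\lambda\,\BE\int_0^\xi y^0\,ds$. (In one dimension such first-passage areas are well studied; see \cite{KM}.) It\^o's formula for $\ip{w}{y^0}y^0$ gives
\[
\mu=\lambda\,\BE\big[\ip{w}{y^0_\xi}y^0_\xi\big]=\lambda p'+\mu\ip{w}{p'}+\gamma aw .
\]
Thus $p'$ also solves \eqref{E:linear}. The matrix $\lambda I+\mu w^\top$ has determinant $2\lambda^m\ne0$, so $p'=p$.

\emph{Step 2: truncation and perturbation.} Let $\zeta'>0$. Redefine $\xi$ as the exit time from the convex set $\{\ip{w}{y}<1,\ |y|<L_t\}$, capped at $L_t$. By Step 1 and dominated convergence, for $L_t$ large and $y=y^0$,
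\begin{equation}\label{E:strict}
(\lambda_t+\zeta')\,\BE\xi>1,\qquad
\Big|\BE\Big[\int_0^\xi y\,ds-p_t\xi\Big]\Big|<\zeta'\,\BE\xi .
\end{equation}
Both $\xi$ and $\int_0^\xi y\,ds$ are bounded functionals of the path on $[0,L_t]$. They are almost surely continuous at $y^0$, because $y^0$ leaves the closure of the convex set immediately after reaching its boundary. For $\gamma>0$ this follows from nondegeneracy and the existence of a supporting hyperplane. For $\gamma=0$ it holds because $y^0$ is a straight line from an interior point.

Now take $y_s=\delta^{-1}(\hat U_{\tau_k+\delta s}-\hat U_{\tau_k})$ for $s\le L_t$, with the control held. Construct $y^0$ from $B_s=\delta^{-1/2}(W_{\tau_k+\delta s}-W_{\tau_k})$, which is independent of $\cF_{\tau_k}$. By \eqref{E:Uhat} and Doob's inequality,
\[
\BE_k\|y-y^0\|_{L_t}^2\le C_t|\tau_k-t|^2+o(1),
\]
where the term $o(1)$ is deterministic. So $t$ has a neighborhood $O_t$ such that, eventually, \eqref{E:strict} holds for $y$ with $\BE_k$ in place of $\BE$, whenever $\tau_k\in O_t$.

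\emph{Step 3: covering.} Almost every $t$ is admissible in Step 1 and is a Lebesgue point of the integrable functions $p$ and $\lambda$. By Vitali's covering theorem there are finitely many such points $t_j$, and disjoint intervals $I_j\subset O_{t_j}\cap[0,T]$, with two properties. The average of $|p-p_{t_j}|+|\lambda-\lambda_{t_j}|$ over $I_j$ is at most $\zeta'$, and the set $R=[0,T]\setminus\bigcup_jI_j$ has measure at most $\zeta'$.

If $\tau_k\in I_j$, take $\Delta\tau=\delta\xi$, with $\xi$ as in Step 2 for $t=t_j$. On $I_j$ set
\[
(\tilde\lambda,\tilde p,\chi)=(\lambda_{t_j}+\zeta',\,p_{t_j},\,\zeta').
\]
Since $\Delta\hat A=\delta^2\int_0^\xi y\,ds$, the inequalities \eqref{E:strict} give \eqref{E:regular}.

If $\tau_k\in R$, take $\Delta\tau=\delta\xi$ with $\xi=1\wedge\inf\{s:|y_s|\ge1\}$. The coefficients of $y$ are bounded, so $\BE_k\xi\ge c$ with $c$ independent of $\zeta'$. Also $|\int_0^\xi y\,ds|\le\xi$. Hence \eqref{E:regular} holds with $(\tilde\lambda,\tilde p,\chi)=(1/c,0,1)$ on $R$.

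Finally, let $L=\max(1,\max_jL_{t_j})$. We have
\[
\int_0^T\tilde\lambda\le\cI_\gamma(p)+(2T+1/c)\zeta',\qquad
\int_0^T(\chi+|\tilde p-p|)\le(2T+1)\zeta'+\int_R|p| .
\]
Choosing $\zeta'$ small completes the proof.
\end{proof}

\section{An Explicit Example}\label{S:example}

Take $n=m=1$, $f=0$, $g=\sigma=1$, $\kappa(x)=-x$, $x_0=1$ and $T=1$, so that
\[
dX_t=-X_{\pi(t)}\,dt+\eps\,dW_t .
\]
Here $x_t=\mu_t=e^{-t}$ and $a_t=1$, so $\Theta=(1-e^{-2})/2$. For $p>0$ we have
\[
\cI_0(p)=\int_0^1\frac{dt}{2e^tp_t},\qquad |v^p_t|=e^{-t}\int_0^te^sp_s\,ds .
\]
The constraint $|v^p_1|\le1$ and Jensen's inequality give $\cI_0(p)\ge1/(2e)$. Equality holds for $p_t=e^{1-t}$, which satisfies $\|v^p\|\le1$. Theorem \ref{T:sharp} now yields
\[
\cN(\eps,\eta)\sim\frac1{2e\eta}\quad\text{if }\eps^2\ll\eta\ll1,\qquad\qquad
\cN(\eps,\eta)\sim\frac{1-e^{-2}}{2\eps^2}\quad\text{if }\eps^4\ll\eta\ll\eps^2 .
\]
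In the first range the optimal $p$ is a constant multiple of $\mu$, as for periodic sampling. In the second range the trigger \eqref{E:trigger} fires when the state has fallen by $\eps^2e^t$ since the last sample. At accuracy $\eta=\eps^3$, and with $\alpha<1/2$, about $0.43\,\eps^{-2}$ samples are necessary and sufficient, while every prescheduled rule needs order $\eps^{-3}$.

\section{Conclusions}\label{S:conclusions}

Under Assumptions \ref{A:smooth} and \ref{A:nondeg}, and on a fixed time interval, we have found the order of the minimal number of samples for all small noise levels and accuracies. We have found its exact asymptotics for $\eps^4\ll\eta\ll\eps^2$, and also for larger $\eta$ when $\mu$ never vanishes. The effective drift of sampling can be removed by timing exactly when the local sampling rate reaches $q_t/\eps^2$.

We have not determined the exact constant when $\eta=O(\eps^4)$. There the accumulated error changes on the time scale of a single sampling interval, and we expect the constant to come from an ergodic control problem. It also remains to treat infinite time horizons, and systems in which the noise reaches the feedback signal only through the drift.

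\end{document}
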